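\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\parlabel}[1]{\smallskip\noindent\textbf{#1}\hspace{0.3em}}
\newcommand{\vol}{\mathit{vol}}
\newcommand{\dep}{\mathit{dep}}
\newcommand{\med}{\mathit{med}}
\newcommand{\Ropt}{R_{\mathit{opt}}}

\begin{document}
\title{Tight Bounds for Path Progression DAG Scheduling with Timed Priorities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Parallel real-time software is commonly modeled by directed acyclic graphs
(DAGs), and processors are provisioned for it according to a response time
bound. On $M$ processors, the multi-path bounds add to the longest path the
volume outside $n\le M$ chosen paths, divided by $M-n+1$.

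This paper replaces that denominator by $M$. The scheduler preempts and
migrates subjobs at no cost and switches them between two priority levels at
precomputed times; fixed subtask priorities cannot attain the bound. Among
bounds that depend only on the largest volumes covered by $1,2,\dots$ paths,
ours is the best possible for any scheduler. For DAGs of width $w>M\ge2$, the
response time is within the factor $1+\frac{(M-2)(w-M)}{M(w-2)}\le 2-M/w$ of
the preemptive optimum. Conversely, let $M$ be part of the input. We prove that
beating $2-M/w$ by a constant in polynomial time, for even one fixed value of
$w/M>1$, gives a constant ratio below $2$ for preemptive unit-job scheduling of
arbitrary width. By a recent result of Jansen and Ohnesorge, this would imply
$\mathrm{P}=\mathrm{NP}$. The response time bound extends to gang reservations
and, under ideal processor sharing, to ordinary reservations.
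\end{abstract}

\section{Introduction}
\label{sec:intro}

Control and perception software often needs several processors at once to meet
its deadlines. The DAG task model describes such software by sequential
subtasks and precedence constraints. The capacity assigned to a task is derived
from a bound on its response time, so pessimism in this bound leaves processors
unused.

Graham's bound~\cite{Graham}, on which federated scheduling~\cite{Li} rests,
adds to the longest path the remaining volume divided by the number $M$ of
processors. Ueter, G\"unzel, von der Br\"uggen, and Chen~\cite{Ueter} showed
that, with two priority levels, the volume of $n\le M$ paths can be removed
from the second term. In return, its denominator drops to $M-n+1$. They also
proved the approximation ratio $2-1/w$ for DAGs of width $w>M$. He et
al.~\cite{HeLong,HeMulti} established bounds of the same form for all
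work-conserving schedulers. The multi-path bound of~\cite{HeMulti} selects the
paths optimally and dominates the earlier ones.

Each of these analyses gives up one processor for every additional path, since
all the delay may fall on a single path. We spread the delay over the paths by
letting priorities change over time. This removes the loss entirely.

\parlabel{Contributions.}
All results concern identical processors without preemption or migration costs.
\begin{itemize}
\item In Section~\ref{sec:sched}, we obtain the denominator $M$ for every
collection of at most $M$ paths, using two priority levels and a timetable
computed in polynomial time (Theorem~\ref{thm:main}). The bound tolerates early
completion. It is tight for every sequence of path volumes that a DAG can have
(Theorem~\ref{thm:tight}).
\item In Section~\ref{sec:approx}, we improve the ratio $2-1/w$ to
$1+\frac{(M-2)(w-M)}{M(w-2)}$ for $w>M\ge2$ (Theorem~\ref{thm:ratio}). We then
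reduce the problem for arbitrary width to the problem for width $\rho M$, for
any fixed rational $\rho>1$ (Theorem~\ref{thm:reduction}). Combined with the
hardness result in the preprint~\cite{JO}, this shows that the approximation
threshold is exactly $2-1/\rho$ when $M$ is part of the input, unless
$\mathrm{P}=\mathrm{NP}$.
\item In Section~\ref{sec:hier}, we lower the budgets of both reservation
systems of~\cite{Ueter}. For ordinary reservations we assume ideal processor
sharing.
\item In Section~\ref{sec:eval}, we show that the new bound is strictly below
the optimal multi-path bound whenever $w>M\ge2$.
\end{itemize}

\section{Task Model and Problem Description}
\label{sec:model}

Until Section~\ref{sec:hier}, we study one job $J$ of a DAG task on $M\ge2$
dedicated processors. It arrives at time $a_J$ and has response time $R_J$.

\parlabel{DAG and Volume.}
The task is a DAG $G=(V,E)$. Each subtask $v$ has a positive rational
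worst-case execution time $\vol(v)$, and its subjob may need any time in
$[0,\vol(v)]$. A subjob is \emph{pending} if it is unfinished and all its
predecessors have finished. The volume of a set is the sum over its elements.
We write $C=\vol(V)$, and $L$ is the largest volume of a path.

\parlabel{Path Collections.}
For a collection $\psi$ of paths, $V_s^c(\psi)$ is the set of subtasks on none
of them. Let $W_n$ be the largest volume covered by at most $n$ paths. The
\emph{width} $w$ is the largest number of pairwise incomparable subtasks. It is
also the smallest number of paths that cover $V$~\cite{Dilworth}. Hence
$W_0=0$, $W_1=L$, and $W_n=C$ exactly for $n\ge w$.

\parlabel{Schedules.}
Schedules are preemptive, and a subjob uses at most one processor at a time.
$\Ropt$ is the minimum makespan when every subjob needs its full volume.
Clearly $\Ropt\ge\max\{L,C/M\}$.

\parlabel{Known Bounds.}
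For $n\le M$ paths, the scheduler of~\cite{Ueter} guarantees
\begin{equation}\label{eq:old}
R_J\le L+\frac{\vol(V_s^c(\psi))}{M-n+1}.
\end{equation}
The multi-path bound of~\cite{HeMulti} is
\begin{equation}\label{eq:mp}
B_{mp}=\min_{1\le n\le M}\Big\{L+\frac{C-W_n}{M-n+1}\Big\},
\end{equation}
where each $W_n$ is computed by a minimum-cost flow.

\section{Path Progression with Timed Priorities}
\label{sec:sched}

We first lay out the DAG without a processor limit. We then slow down the
overloaded parts and enforce the result by priorities.

\subsection{Concepts}

\begin{defn}[Plan]
A \emph{plan} of horizon $T$ divides $[0,T)$ into finitely many intervals,
called \emph{phases}, and gives each subtask a rate $x_v(t)\in[0,1]$ that is
constant on each phase. We require $\int_0^T x_v(t)\,dt=\vol(v)$, and
$x_v(t)>0$ only if all predecessors of $v$ have received their volume by time
$t$. The \emph{load} is $\ell(t)=\sum_v x_v(t)$.
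\end{defn}

The following tool combines Brent's simulation argument~\cite{Brent} with
McNaughton's rule~\cite{McN}. We write $z^+=\max\{z,0\}$.

\begin{lem}[Stretching]\label{lem:stretch}
A plan can be converted in polynomial time into a schedule on $M$ processors of
makespan at most
\[
T+\frac1M\int_0^T(\ell(t)-M)^+\,dt .
\]
A subtask runs in at most two intervals for each phase in which its rate is
positive.
\end{lem}

\begin{proof}
Replace a phase of length $d$ and load $\ell$ by an interval of length
$d'=d\max\{1,\ell/M\}$. The amounts $d\,x_v$ are each at most $d'$, and their
sum is at most $Md'$. Place them end to end and cut at the multiples of $d'$,
which gives one portion per processor. A subtask is cut at most once, and its
two parts do not overlap in time. Subtasks with positive rate in the same phase
are incomparable, and the phases keep their order, so all precedence
constraints hold.
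\end{proof}

Our plan is the two-processor level algorithm of Muntz and Coffman~\cite{MC},
with its overloaded phases compressed.

\begin{defn}[Level Plan]
The \emph{level} of an unfinished subtask is the largest remaining volume of a
path that starts in it. A \emph{group} consists of all pending subtasks of one
level. In the \emph{level plan}, every member of the highest group has rate
$1$. If that group has only one member and a second-highest group exists, then
the members of the latter share a total rate of $1$ equally. All other rates
are $0$.
\end{defn}

\begin{lem}\label{lem:level}
The level plan has horizon $L$, load at most $w$, and at most $2|V|$ phases. It
can be computed in polynomial time.
\end{lem}

\begin{proof}
The highest level is always attained by pending subtasks. It starts at $L$ and
falls at rate $1$. At most $w$ subtasks are pending at any time. Rates change
only when a subtask finishes or two groups merge. Groups never split, and a new
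group requires a newly pending subtask, so there are at most $|V|$ merges.
Finally, a phase multiplies the common denominator of the remaining volumes by
an integer of at most $|V|^2$. All numbers thus have polynomial length.
\end{proof}

\subsection{Scheduling}

Apply Lemma~\ref{lem:stretch} to the level plan, and let $H_v$ be the set of
times at which $v$ runs. We call $(H_v)_{v\in V}$ the \emph{timetable}. It has
at most $4w|V|$ intervals and ends by
\begin{equation}\label{eq:TM}
T_M:=L+\frac1M\int_0^L(\ell(t)-M)^+\,dt .
\end{equation}

\begin{defn}[Timed Prioritization]
Subjob $v$ has high priority at time $t$ if $t-a_J\in H_v$, and low priority
otherwise. The processors always execute the pending subjobs of highest
priority. Ties are broken arbitrarily.
\end{defn}

\begin{thm}[Response Time Bound]\label{thm:main}
Under timed prioritization on $M\ge2$ processors, every collection $\psi$ of at
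most $M$ paths satisfies
\begin{equation}\label{eq:main}
R_J\le T_M\le L+\frac{\vol(V_s^c(\psi))}{M}.
\end{equation}
In particular, $R_J\le L+(C-W_M)/M$. These bounds remain valid if subjobs
complete early or processors are added.
\end{thm}

\begin{proof}
We show in topological order that $v$ finishes by $a_J+\sup H_v$. The timetable
respects the precedence constraints. By induction, all predecessors of $v$
therefore finish by $a_J+\inf H_v$. At most $M$ subjobs have high priority at
any time, so $v$ runs throughout $a_J+H_v$ until it finishes. This set has
length $\vol(v)$, which proves the claim and $R_J\le T_M$. The argument also
covers early completion and additional processors.

Now consider a time with $\ell(t)>M$ in the level plan. As $M\ge2$, exactly
$\ell(t)$ subtasks run, each at rate $1$. They are incomparable, so each path
of $\psi$ contains at most one of them. At least $\ell(t)-M$ of them thus lie
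in $V_s^c(\psi)$. Hence the integral in Eq.~\eqref{eq:TM} is at most
$\vol(V_s^c(\psi))$.
\end{proof}

\subsection{Example \& Discussion}
\label{sec:example}

Take $M+1$ independent subtasks of volume $1$. Then $B_{mp}=2$, whereas
Theorem~\ref{thm:main} gives $1+1/M=\Ropt$. With fixed subtask priorities and
fixed tie-breaking, the last subjob starts at time $1$ and $R_J=2$. Priority
changes are therefore necessary for Eq.~\eqref{eq:main}.

No further change of the scheduler can extract more from the path volumes.

\begin{thm}[Tightness]\label{thm:tight}
For every DAG $G$ there is a DAG $G'$ with the same values $W_1,W_2,\dots$
whose optimal makespan is $L+(C-W_M)/M$ for every $M$.
\end{thm}

\begin{proof}
The differences $\lambda_n=W_n-W_{n-1}$ are nonincreasing, as is known from
Greene--Kleitman theory~\cite{GK,Frank}. Indeed, by flow integrality, $W_n$ is
the maximum profit of a flow of value $n$ through $G$ in which only the first
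unit through $v$ earns $\vol(v)$. This maximum is concave in $n$.

For $i=1,\dots,w$, give $G'$ a layer of $i$ independent subtasks of volume
$d_i=\lambda_i-\lambda_{i+1}$, omitting the layer if $d_i=0$. Every subtask
precedes all subtasks of later layers. The largest volume that $n$ paths cover
in $G'$ is
\[
\textstyle\sum_i\min\{i,n\}\,d_i=\lambda_1+\dots+\lambda_n=W_n .
\]
The layers run one after another, and the optimal time for layer $i$ is
$d_i\max\{1,i/M\}=d_i+d_i(i-\min\{i,M\})/M$. These times sum to
$L+(C-W_M)/M$.
\end{proof}

\section{Approximation Ratio and Threshold}
\label{sec:approx}

If $w\le M$, then $T_M=L=\Ropt$. For larger width, we use the theorem of Muntz
and Coffman~\cite{MC} (see also~\cite{LS}): on two processors, it is optimal to
serve the groups in order of decreasing level, with equal sharing in a group
that outnumbers the processors left for it.

\begin{thm}[Approximation Ratio]\label{thm:ratio}
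If $w>M\ge2$, then timed prioritization satisfies
\[
\frac{R_J}{\Ropt}\le\frac{T_M}{\Ropt}
\le1+\frac{(M-2)(w-M)}{M(w-2)}\le2-\frac Mw .
\]
\end{thm}

\begin{proof}
Slowing the level plan down by the factor $\max\{1,\ell(t)/2\}$ gives the
Muntz--Coffman schedule. Hence $T_2$ is the optimal makespan on two processors.
Applying Lemma~\ref{lem:stretch} with two processors to an optimal
$M$-processor schedule shows $T_2\le(M/2)\Ropt$.

For $\ell\le w$ we have $(\ell-M)^+\le\frac{w-M}{w-2}(\ell-2)^+$. With
$\theta=\frac{2(w-M)}{M(w-2)}\in[0,1]$, Eq.~\eqref{eq:TM} gives
$T_M-L\le\theta(T_2-L)$. Therefore
\[
T_M\le(1-\theta)L+\theta T_2\le\big(1+\theta(M/2-1)\big)\Ropt ,
\]
which is the stated ratio. The last inequality of the theorem follows from
$(M-2)/(w-2)\le M/w$.
\end{proof}

The rest of this section proves a matching lower bound.

\begin{thm}[Width Reduction]\label{thm:reduction}
Fix a rational $\rho>1$ and $\xi>0$. Suppose that a polynomial-time algorithm
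$\mathcal A$, given $M$ and a DAG of width $\rho M$, returns a schedule of
makespan at most $(2-1/\rho-\xi)\Ropt$. Then there are $\varepsilon>0$ and a
polynomial-time algorithm that, given $M$ and any DAG with unit volumes,
returns a schedule of makespan at most $(2-\varepsilon)\Ropt$.
\end{thm}

Jansen and Ohnesorge~\cite[Theorem~3 and the paragraph before it]{JO} show
that, for every fixed $\varepsilon\in(0,1)$, the preemptive makespan of unit
jobs with precedence constraints is NP-hard to approximate within
$2-\varepsilon$ when $M$ is part of the input. We use their result only for the
following consequence of Theorems~\ref{thm:ratio} and~\ref{thm:reduction}.

\begin{cor}[Threshold]
Fix a rational $\rho>1$, and let $M$ be part of the input. Unless
$\mathrm{P}=\mathrm{NP}$, the best constant ratio of a polynomial-time
preemptive scheduling algorithm for DAGs of width at most $\rho M$ is exactly
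$2-1/\rho$.
\end{cor}

The proof of Theorem~\ref{thm:reduction} has three steps. We use $\mathcal A$
to find large unconnected sets in layered graphs. We then show that such sets
shorten a schedule. Finally, we prove that enough of them are found whenever
simpler arguments do not already beat the factor $2$.

\subsection{Unconnected Sets in Layered Graphs}

The \emph{density} of a set $S$ in a finite set $B$ is $|S\cap B|/|B|$. The DAG
built below alternates narrow and wide layers, an idea taken
from~\cite{Svensson,BN}.

\begin{lem}\label{lem:layers}
Given $\mathcal A$, there are constants $K\in\mathbb N$ and $\delta>0$ and a
polynomial-time procedure with the following property. Its input consists of
nonempty layers $B_0,\dots,B_K$ and arcs from each layer to the next. Suppose
that some vertex set $S$, which no arc leaves, has density at least $1/4$ in
$B_0$ and at most $3/4$ in $B_K$. Then, without being given $S$, the procedure
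returns sets $A\subseteq B_j$ and $A'\subseteq B_{j+1}$ for some $j$, both of
density at least $\delta$, with no arc from $A$ to $A'$.
\end{lem}

\begin{proof}
Let $\alpha=1/\rho$. Choose a rational $\eta\in(0,1/4)$ and an integer $k\ge2$
such that
\begin{equation}\label{eq:gap}
(2-\alpha-\xi)(k+1)(1+5\eta/\alpha)<k(2-\alpha-2\eta).
\end{equation}
Choose $r$ such that, for all $p\in[1/5,4/5]$, the binomial distribution
$\mathrm{Bin}(r,p)$ has no atom above $\eta$. Let $K$ be a multiple of $k$ with
$rk/K\le\eta$, and let $\delta=\min\{1/(20K),\eta/(4r)\}$. Fix an integer
$\beta\ge1/\eta$ for which $\alpha\beta\ge2$ is an integer.

\parlabel{Threads.}
Replace every vertex of $B_j$ by $\prod_{i\ne j}|B_i|$ copies that inherit its
arcs. All layers now have the same polynomial size $n$, and a solution for the
copies projects to a solution for the input.

Compute a maximum matching between each two consecutive layers. If one has
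fewer than $(1-\delta)n$ arcs, K\"onig's theorem gives a vertex cover of the
same size, and the uncovered vertices form the required pair. Otherwise,
following the matchings gives a set $U$ of at least $(1-K\delta)n\ge0.95n$
disjoint paths through all layers. We call them \emph{threads}.

Let $S_j\subseteq U$ contain the threads whose vertex in layer $j$ lies in $S$,
and let $p_j=|S_j|/|U|$. Then $S_j\subseteq S_{j+1}$ and
$1/5\le p_0\le p_K\le4/5$. So there are $k$ consecutive layers over which $p_j$
grows by at most $k/K$. The procedure tries every choice of $k$ consecutive
layers. We analyze this one and renumber its layers $0,\dots,k-1$.

\parlabel{Construction.}
For $0\le j<k$ and $x\in U^r$, create a \emph{bundle} $(j,x)$. It consists of a
\emph{gate} of volume $1-\alpha$, followed by $\beta$ independent
\emph{workers} of volume $\alpha$. We \emph{link} $(j,x)$ to $(j+1,y)$ if, for
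every $i\le r$, there is an arc from thread $x_i$ in layer $j$ to thread $y_i$
in layer $j+1$. In that case all workers of $(j,x)$ precede the gate of
$(j+1,y)$.

The workers of one layer are incomparable, and $(j,x)$ is always linked to
$(j+1,x)$. The width is thus exactly $w'=\beta|U|^r$. We run $\mathcal A$ on
this DAG with $M'=\alpha w'$ processors.

\parlabel{A Short Schedule Exists.}
Let $Z_j(x)=|\{i:x_i\in S_j\}|$, let $\Gamma$ be the distribution function of
$\mathrm{Bin}(r,p_0)$, and put $o_j(x)=\Gamma(Z_j(x))\in[0,1]$. Both $Z$ and
$o$ are nondecreasing along links. We therefore obtain a plan of horizon $k+1$
by starting the gate of $(j,x)$ at time $j+o_j(x)$ and its workers directly
after it, all at rate $1$.

Let $x\in U^r$ be uniformly random and let $I\subseteq[0,1]$ be an interval.
The bound on the atoms gives $\Pr[o_0(x)\in I]\le|I|+\eta$. Moreover,
$\Pr[Z_j(x)\ne Z_0(x)]\le rk/K\le\eta$. Hence
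$\Pr[o_j(x)\in I]\le|I|+2\eta$.

The workers that run at a given time belong to bundles started within an
interval of length $\alpha<1$. This interval meets at most two of the ranges
$[j,j+1]$, so at most $(\alpha+4\eta)w'$ workers run. At most
$|U|^r\le\eta w'$ gates run, because gates with the same $x$ are comparable.
Lemma~\ref{lem:stretch} now bounds the optimal makespan by
$(k+1)(1+5\eta/\alpha)$. By Eq.~\eqref{eq:gap}, the schedule returned by
$\mathcal A$ is shorter than $k(2-\alpha-2\eta)$.

\parlabel{Unlinked Bundles.}
In that schedule, let $a_j$ be the earliest time by which at least a fraction
$\eta$ of the gates of layer $j$ have finished. Let $Y_j\subseteq U^r$ index
the gates finished by then. Let $b_j$ be the latest time at or after which at
least a fraction $\eta$ of the bundles of layer $j$ finish, and let $X_j$ index
these bundles.

At least a fraction $1-2\eta$ of the workers of layer $j$ run entirely within
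$[a_j,b_j]$. Their volume is at least $(1-2\eta)M'$, so $b_j-a_j\ge1-2\eta$. We
have $a_0\ge1-\alpha$, and a link from $X_j$ to $Y_{j+1}$ forces
$a_{j+1}\ge b_j+1-\alpha$. If such a link existed for every $j<k-1$, then
$b_{k-1}\ge k(2-\alpha-2\eta)$, which is false. We thus find sets $X=X_j$ and
$Y=Y_{j+1}$ of density at least $\eta$ with no link between them.

\parlabel{Projection.}
Put $\gamma=\eta/(2r)$, so that $X,Y\subseteq U^r$ have density above
$r\gamma$. Let $A$ contain the threads $u$ whose section
$X_u=\{x':(u,x')\in X\}$ has density above $(r-1)\gamma$ in $U^{r-1}$. Define
$A'$ from $Y$ in the same way. Both sets have density above $\gamma$ in $U$. If
an arc leads from $u\in A$ in layer $j$ to $u'\in A'$ in layer $j+1$, then
$X_u$ and $Y_{u'}$ are unlinked in dimension $r-1$, and we repeat the step with
them. In dimension $1$ we have $A=X$ and $A'=Y$, so the process ends with a
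pair that has no arc. Its densities in the layers are at least
$0.95\gamma\ge\delta$.
\end{proof}

\subsection{Shortcuts}

Let $G$ now be any DAG with unit volumes. The \emph{depth} $\dep(v)$ is the
largest number of edges on a path that ends in $v$. If $d(x,y)$ is the largest
number of edges on a path from $x$ to $y$, the \emph{slack} is
\[
c(x,y)=\dep(y)-\dep(x)-d(x,y)\ge0 .
\]
We have $c(x,x)=0$, and we set $c(x,y)=\infty$ if there is no path.
Concatenating paths shows $c(x,z)\le c(x,y)+c(y,z)$.

List the subtasks by increasing depth, and insert $M$ \emph{blanks} after each
depth. The resulting \emph{word} has $N=C+ML$ positions. If $x$ is listed
before $y$, exactly $M(\dep(y)-\dep(x))$ blanks lie between them. For an
interval $I$ of the word, $|I|$ is its number of positions.

Let $n_i$ be the number of subtasks of depth $i$. Executing one depth after
another with Lemma~\ref{lem:stretch} takes time
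\begin{equation}\label{eq:plain}
\sum_i\max\{1,n_i/M\}=\frac1M\Big(N-\sum_i\min\{M,n_i\}\Big).
\end{equation}
In particular, $\Ropt\le N/M\le2\Ropt$.

\begin{defn}[Shortcut]
A \emph{shortcut of size $a$} is a pair of sets $A,A'$ of $a$ subtasks each,
such that $A$ is listed before $A'$, at least $a$ blanks separate the two sets,
and $c(x,y)\ge a/M$ for all $x\in A$ and $y\in A'$.
\end{defn}

\begin{lem}\label{lem:shortcut}
Given shortcuts of total size $a_\Sigma$ that lie in pairwise disjoint
intervals of the word, a schedule of makespan at most $(N-a_\Sigma)/M$ can be
computed in polynomial time.
\end{lem}

\begin{proof}
Consider one shortcut $(A,A')$ of size $a$ in an interval $I$. For
$x\in A\cup A'$, let $p(x)\in\{1,\dots,a\}$ be its rank within its own set, in
word order. Define a delay $g(v)$ to be $0$ before $I$, to be $a/M$ after $I$,
and to be
\[
g(v)=\max_{x\in A\cup A'}\big(p(x)/M-c(x,v)\big)^+\qquad\text{for }v\in I.
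\]
Then $0\le g\le a/M$. For $x\in A\cup A'$ we have $g(x)=p(x)/M$, because paths
follow the word order and the slack from $A$ to $A'$ is at least $a/M$. An edge
$(u,v)$ with both ends in $I$ satisfies $g(v)\ge g(u)-c(u,v)$ by the triangle
inequality. Every other edge satisfies $g(v)\ge g(u)$.

Start $v$ at $\dep(v)$ plus the sum of its delays over all shortcuts, and run
it at rate $1$. At most one of the intervals contains both ends of an edge
$(u,v)$, so $v$ starts at least $d(u,v)\ge1$ after $u$. This is a plan of
horizon $L+a_\Sigma/M$.

Go through the $2a_\Sigma$ members of the shortcuts in word order. Each starts
at least $1/M$ after the previous one. Within one set, and from one shortcut to
the next, the total delay grows by $1/M$ and the depth does not fall. From $A$
to $A'$, the delay falls by $(a-1)/M$ while the depth grows by at least $a/M$.
Hence at most $M$ members run at any time, and
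$\int(\ell(t)-M)^+dt\le C-2a_\Sigma$. Lemma~\ref{lem:stretch} completes the
proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:reduction}}

With $K$ and $\delta$ from Lemma~\ref{lem:layers}, put
\begin{gather*}
\Lambda=40^{2K},\qquad \sigma=1/(300\Lambda),\\
\kappa=\min\{\delta/10,\sigma/2\},\qquad \varepsilon=\kappa/(20\Lambda^2).
\end{gather*}
We may assume that the input has more than $M$ subtasks. Let $G$ consist of
$1/\sigma$ copies of the input, each entirely preceding the next. Its optimum
is $1/\sigma$ times that of the input. It suffices to approximate it, because
we can return the schedule of the fastest copy. From now on, all quantities
refer to $G$.

We use a standard covering fact. Every finite family of intervals has a
subfamily with the same union that splits into two families of disjoint
intervals. To obtain it, take a minimal subfamily with that union and alternate
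from left to right.

\parlabel{Algorithm.}
We run a \emph{test} for every pair of intervals $I\subset I'$ of the word with
the same left end and $\Lambda\le|I'|/|I|\le\Lambda^2$. Let $s=|I|$. For
$0\le i<2K$, let $P_i$ consist of the first $40^is$ positions of $I'$, and let
$P_{2K}=I'$. Layer $B_0$ contains the subtasks in $P_0=I$. For $1\le j\le K$,
layer $B_j$ contains those in $P_{2j}\setminus P_{2j-1}$. There is an arc from
$x\in B_j$ to $y\in B_{j+1}$ if
\begin{equation}\label{eq:arc}
c(x,y)\le(\sigma/2)\,(\dep(y)-\dep(x)).
\end{equation}
If no layer is empty, we call the procedure of Lemma~\ref{lem:layers} and keep
$\lceil\kappa s\rceil$ elements of each set that it returns. If this yields a
shortcut, we \emph{mark} $I'$. Pairs with the same right end are tested by the
mirrored construction, with the layers still numbered from left to right.

Select disjoint marked intervals that cover at least half of the union of all
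marked intervals, and apply Lemma~\ref{lem:shortcut} with one shortcut from
each. Return the shorter of this schedule and the one in Eq.~\eqref{eq:plain}.
The running time is polynomial.

\parlabel{Three Sufficient Conditions.}
Call depth $i$ \emph{narrow} if $n_i<2M/\sigma$. Since $N/M\le2\Ropt$, each of
the following conditions implies the ratio $2-\varepsilon$.
\begin{enumerate}
\item $\min\{L,C/M\}<(1-\sigma)\Ropt$. Then $N/M\le(2-\sigma)\Ropt$.
\item At least $N/20$ subtasks have narrow depth. For such depths
$\min\{M,n_i\}\ge\sigma n_i/2$, so Eq.~\eqref{eq:plain} is at most
$(1-\sigma/40)N/M$.
\item The marked intervals cover at least $N/20$ positions. Then
$a_\Sigma\ge\kappa N/(40\Lambda^2)=\varepsilon N/2$.
\end{enumerate}
We assume that all three fail and derive a contradiction.

\parlabel{A Function of Small Range.}
Fix an optimal schedule that executes each copy optimally. It distributes every
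subtask fractionally over the time slots $[i,i+1)$, each of capacity $M$. By
the integrality of bipartite assignments, we can choose for each $v$ a time
$F(v)$ at which $v$ runs, with at most $M$ chosen times per slot. Define
\[
h(v)=F(v)-(1-\sigma)\dep(v)\ge0 .
\]
A subtask of copy $j$, where $0\le j<1/\sigma$, has $F(v)\le(j+1)\sigma\Ropt$
and $\dep(v)\ge j\sigma L$. As $L\ge(1-\sigma)\Ropt$, we obtain
\begin{equation}\label{eq:range}
h(v)\le\big(\sigma+1-(1-\sigma)^2\big)\Ropt\le3\sigma N/M .
\end{equation}
Also $F(y)-F(x)\ge d(x,y)-1$ whenever $x$ precedes $y$. Consequently,
$h(y)\ge h(x)$ whenever Eq.~\eqref{eq:arc} holds and
$\dep(y)-\dep(x)\ge2/\sigma$.

For an interval $I$ with $n\ge1$ subtasks, let $q^-(I)$ and $q^+(I)$ be the
$\lceil n/4\rceil$-th smallest and largest of their $h$-values. Let $\med(I)$
be the $\lceil n/2\rceil$-th smallest.

\parlabel{Blocks.}
Call an interval \emph{sparse} if fewer than a tenth of its positions are
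subtasks, and \emph{dense} if at most a tenth are blanks. Call a subtask
\emph{good} if its depth is not narrow and it lies in no sparse or marked
interval. By the covering fact, the sparse intervals contain at most $N/5$
subtasks in total. Since $C\ge(1-\sigma)N/2\ge0.45N$, at least $0.15N$ subtasks
are good.

For a good subtask $v$, the subtasks of its depth form a dense interval. Extend
it to an inclusion-maximal dense interval $Q$, which we call a \emph{block}.
Then $|Q|\ge2M/\sigma\ge20M$. An interval containing $Q$ is neither sparse nor
marked, and an interval strictly containing $Q$ is not dense.

At least half of the subtasks in $Q$, hence at least $0.45|Q|$, have their
$h$-value in $[q^-(Q),q^+(Q)]$. Their depths differ by at most $|Q|/(10M)$.
Their $F$-values therefore meet at most $q^+(Q)-q^-(Q)+|Q|/(10M)+2$ slots. Each
slot holds at most $M$ of them, so
\begin{equation}\label{eq:spread}
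q^+(Q)-q^-(Q)\ge|Q|/(4M).
\end{equation}

\parlabel{Tests Around a Block.}
Consider a test $I\subset I'$ in which $I$ contains a block. We claim that
\begin{equation}\label{eq:order}
\begin{aligned}
q^+(I)&\le\med(I')&&\text{if the left ends agree},\\
\med(I')&\le q^-(I)&&\text{if the right ends agree}.
\end{aligned}
\end{equation}
Suppose that the left ends agree and $q^+(I)>\med(I')$. For $i\ge1$, the
interval $P_i$ is neither sparse nor dense, and $|P_{i-1}|\le|P_i|/40$. So
$P_i\setminus P_{i-1}$ contains at least $s$ subtasks and at least $s$ blanks.
Every layer, including $B_0$, thus has at least $s/10$ elements. Subtasks in
consecutive layers differ in depth by at least $s/M\ge2/\sigma$. Hence $h$ is
nondecreasing along arcs, and no arc leaves $S=\{v:h(v)>\med(I')\}$.

The set $S$ has density at least $1/4$ in $B_0$. At least half of the subtasks
of $I'$ are outside $S$. At most a quarter of the subtasks of $I'$ are outside
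$B_K$, because $|P_{2K-1}|\le|I'|/40$ and $I'$ is not sparse. So $S$ has
density at most $3/4$ in $B_K$.

Lemma~\ref{lem:layers} therefore returns two sets of at least $\delta s/10$
elements each, separated by at least $s$ blanks. All their pairs violate
Eq.~\eqref{eq:arc}, so $Mc(x,y)>\sigma s/2$. Set sizes and finite slacks are
integers. The test thus yields a shortcut of size $\lceil\kappa s\rceil$ and
marks $I'$. This is impossible, as $I'$ contains a block. The second case of
Eq.~\eqref{eq:order} is symmetric, with $S=\{v:h(v)\ge\med(I')\}$.

\parlabel{Conclusion.}
As in Vitali's covering lemma, repeatedly select a longest remaining block $Q$
and discard all blocks that overlap it or are separated from it by fewer than
$\Lambda|Q|$ positions. These blocks and $Q$ fit into $(2\Lambda+3)|Q|\le
3\Lambda|Q|$ positions. The blocks cover all good subtasks, so the selected
ones, $Q_1,Q_2,\dots$ from left to right, satisfy
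\[
\textstyle\sum_i|Q_i|\ge0.15N/(3\Lambda)=N/(20\Lambda).
\]
Let $I_i$ be the smallest interval that contains $Q_i$ and $Q_{i+1}$. It is at
least $\Lambda$ times as long as either of them. We can therefore grow $Q_i$
into $I_i$ with its left end fixed, in steps that multiply the length by a
factor in $[\Lambda,\Lambda^2]$. Applying Eq.~\eqref{eq:order} and
$\med\le q^+$ at each step gives $q^+(Q_i)\le\med(I_i)$. Growing $Q_{i+1}$ to
the left gives $\med(I_i)\le q^-(Q_{i+1})$.

The ranges $[q^-(Q_i),q^+(Q_i)]$ thus have disjoint interiors. By
Eq.~\eqref{eq:spread}, their total length is at least $N/(80\Lambda M)$. By
Eq.~\eqref{eq:range}, it is at most $3\sigma N/M=N/(100\Lambda M)$. This
contradiction proves Theorem~\ref{thm:reduction}.\hfill$\square$

\section{Hierarchical Scheduling}
\label{sec:hier}

We adopt the reservation model of~\cite{Ueter} for sporadic DAG tasks with an
arbitrary relative deadline $D$. Each job has its own $m$ reservations.
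Reservation $p$ supplies $E^p$ units of processor time within $[a_J,a_J+D)$,
whether or not there is work to execute. That the reservations are schedulable
must be verified separately.

\subsection{Gang Reservations}

In a gang, all $m$ reservations have the same budget $E$ and are scheduled
simultaneously.

\begin{cor}[Gang Provisioning]
Let $m\ge2$, and use timed prioritization with a clock that advances only while
the gang is scheduled. Every job meets its deadline if
$E\ge L+\vol(V_s^c(\psi))/m$ for some collection $\psi$ of at most $m$ paths.
\end{cor}

\begin{proof}
On this clock the job has $m$ dedicated processors for $E$ time units before
its deadline. Theorem~\ref{thm:main} applies.
\end{proof}

\subsection{Ordinary Reservations}

Here the number $m(t)\le m$ of scheduled reservations varies and is not known
in advance. We use \emph{equal sharing}: each of the $k(t)$ pending subjobs
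runs at rate $x(t)=\min\{1,m(t)/k(t)\}$. This is an idealized round robin, and
it needs no timetable.

\begin{thm}[Ordinary Provisioning]\label{thm:ordinary}
Under equal sharing, every job meets its deadline if, for some collection
$\psi$ of at most $m$ paths,
\begin{equation}\label{eq:ordinary}
\textstyle\sum_{p=1}^mE^p\ge mL+\vol(V_s^c(\psi)).
\end{equation}
\end{thm}

\begin{proof}
Suppose that a subjob is pending at $a_J+D$. Starting from it, repeatedly pass
to the predecessor that finished last, as in the envelope construction
of~\cite{Ueter}. The resulting path has a pending subjob throughout
$[a_J,a_J+D)$ and is unfinished at the end. Hence $\int x(t)\,dt<L$ over this
interval.

Let $y(t)$ be the total rate of the subjobs in $V_s^c(\psi)$. We claim
$m(t)\le m\,x(t)+y(t)$. This is clear if $x(t)=1$. Otherwise $m(t)=k(t)x(t)$,
and at most $m$ of the pending subjobs lie on paths of $\psi$. Integration
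gives $\sum_pE^p<mL+\vol(V_s^c(\psi))$, contrary to Eq.~\eqref{eq:ordinary}.
\end{proof}

For $n$ paths, the condition in~\cite{Ueter} requires a total budget of
$(m-n+1)L+(n-1)D+\vol(V_s^c(\psi))$. Eq.~\eqref{eq:ordinary} saves
$(n-1)(D-L)$ and does not depend on the deadline. Ordinary reservations may be
equal and scheduled simultaneously. By Theorem~\ref{thm:tight}, no total below
$mL+C-W_m$ is therefore sufficient for all DAGs with the given path volumes.

\section{Analytical Evaluation}
\label{sec:eval}

\begin{cor}[Strict Dominance]
If $w>M\ge2$, then $L+(C-W_M)/M<B_{mp}$.
\end{cor}

\begin{proof}
We have $W_1<W_M<C$. The term $n=1$ in Eq.~\eqref{eq:mp} has denominator $M$
and a numerator above $C-W_M$. Every other term has a smaller denominator and a
numerator of at least $C-W_M>0$.
\end{proof}

For the example in Section~\ref{sec:example}, the term added to $L$ shrinks by
the factor $M$. The running example of~\cite[Fig.~1]{Ueter} has
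$(W_1,\dots,W_4)=(10,14,17,18)$. Compared with $B_{mp}$, its bound falls from
$14$ to $12$ on two processors and from $11$ to $10\frac13$ on three. With
$D=16$ and two ordinary reservations, its total budget falls from $28$ to $24$.
These comparisons ignore overheads, and $B_{mp}$ retains the advantage of
holding for every work-conserving scheduler.

\section{Related Work}
\label{sec:related}

Path collections, the two reservation systems, and the use of two priority
levels for path progression are due to Ueter et al.~\cite{Ueter}. Optimal path
collections were computed by He et al.~\cite{HeMulti}. Adding edges to a DAG in
order to lower a multi-path bound is studied in~\cite{HeLonger}.

Slowing down a schedule for unlimited processors is a classical
idea~\cite{Brent}. Eager, Zahorjan, and Lazowska~\cite{EZL} analyzed processor
sharing in terms of average and maximum parallelism. For $w>M$, their bound
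reads $L+\frac{(w-M)(C-L)}{M(w-1)}$ in our notation. Since $W_n$ is concave,
$L+(C-W_M)/M$ is never larger. Their bound implies the ratio
$1+\frac{(M-1)(w-M)}{M(w-1)}$, so the upper bound $2-M/w$ is already implicit
in their work. Lam and Sethi~\cite{LS} proved the ratio $2-2/M$ for the level
algorithm. Theorem~\ref{thm:ratio} is strictly below both ratios for all
$w>M\ge3$.

For unrestricted width, Svensson~\cite{Svensson} proved conditional hardness of
every ratio below $2$ without preemption. Bazzi and Norouzi-Fard~\cite{BN}
treated preemption under a hypothesis on layered graphs. Jansen and
Ohnesorge~\cite{JO} obtained NP-hardness from recent results of Bonnet and
OpenAI on uniform sparsest cut. We are not aware of an earlier determination of
the threshold as a function of $w/M$.

\section{Conclusion and Future Work}
\label{sec:conclusion}

With timed priorities and cost-free preemption and migration, a response time
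analysis can use $M$ paths and still divide the remaining volume by $M$. The
bound is optimal for the given path volumes. For each fixed $w/M>1$, its ratio
$2-M/w$ is optimal in polynomial time, given~\cite{JO} and
$\mathrm{P}\ne\mathrm{NP}$. The lower bound needs $M$ to grow and says nothing
about a fixed platform. It also remains to account for preemption costs and to
find out how much of the gain survives them.

\end{document}
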